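# The Cost of an InferoStatic Potential: Exponential Lower Bounds at Bounded Depth for Score and Likelihood Ratio Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An InferoStatic Network (ISN) derives the score and the likelihood ratio of a simulator from one scalar network. We show that at bounded depth this can cost exponentially more than modeling either function directly. We construct a $d$-parameter simulator whose score, and whose log-likelihood ratio for neighboring parameters, are approximated to mean squared error $2^{-d}$ by direct networks with three hidden layers, $O(d)$ neurons and weights of size $2^{O(d)}$. A ReLU ISN with $L$ hidden layers and arbitrary weights needs $\Omega(2^{d/L})$ neurons to reach score error $c/d^2$, or ratio error $c\lambda^2/d^2$ at kernel half-width $\lambda$. The exponent is sharp up to replacing $L$ by $L-2$. Similar bounds hold for piecewise polynomial activations, and for SELU with at most exponentially large weights. These bounds are unconditional. If $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$, a superpolynomial gap for ReLU ISNs of any fixed depth occurs already with three parameters. The results concern representation and make no claim about training.

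## 1 Introduction

Many experiments are described by a simulator that draws events $x$ from a density $p(x;\theta)$ which nobody can evaluate. A common way to measure $\theta\in\mathbb R^d$ is to train a neural network on simulated events, so that it approximates one of

$$
s(x;\theta)=\nabla_\theta\ln p(x;\theta),\qquad r(x;\theta_0,\theta_1)=\frac{p(x;\theta_0)}{p(x;\theta_1)},
$$

the score and the likelihood ratio [2, 3]. A *direct* network outputs $\hat s$ or $\ln\hat r$. Kong, Matchev, Mrenna and Shyamsundar [1] proposed to output a scalar potential $\hat\varphi(x,\theta)$ instead, and to set

$$
\hat s=\nabla_\theta\hat\varphi,\qquad \ln\hat r=\hat\varphi(x,\theta_0)-\hat\varphi(x,\theta_1).\tag{1}
$$

Such an ISN obeys the composition law for ratios by construction, and its score has no circulation.

The true $s$ and $r$ have the form (1), so it is natural to expect that nothing is lost. In the experiments of [1], with three hidden SELU layers, ISNs beat direct networks of similar size. That paper cautions that the outcome depends on the model. Its example is the Gaussian family, where the score is linear and the potential quadratic, and it describes the resulting advantage of direct networks as accidental.

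We ask how far these findings can be strengthened. Can every accurate direct network be replaced by an accurate ISN with polynomially more neurons and a few more layers? It cannot. In our example three hidden layers suffice for the direct networks, while a ReLU ISN of polynomial size needs order $d/\log d$ layers.

### 1.1 Networks and Error Metrics

A network has $L$ hidden layers, $N$ hidden neurons in total, and an affine output. For an ISN these numbers refer to $\hat\varphi$, so differentiation is free. Our lower bounds allow skip connections. Our constructions do not use them.

An activation has *type* $(P,D)$, with $D\ge1$, if it is continuous and consists of at most $P$ polynomial pieces of degree at most $D$. The ReLU $v_+=\max(v,0)$ has type $(2,1)$. The SELU equals $\alpha_1v$ for $v\ge0$ and $\alpha_2(e^v-1)$ for $v<0$, where $1<\alpha_1<\alpha_2<2$.

The prior $\pi$ is always uniform on a cube. We use the errors

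$$
\mathcal E_s=\mathrm E\,\|\hat s-s\|_2^2,\qquad \mathcal E_r=\mathrm E\,|\ln\hat r-\ln r|^2 .
$$

In $\mathcal E_s$ we draw $\theta\sim\pi$ and $x\sim p(\cdot\,;\theta)$. In $\mathcal E_r$ we use the Kernel Likelihood Ratio Estimation (KLRE) scheme of [1] with a rectangular kernel of half-width $0<\lambda\le1/16$. That is, we draw $\theta\sim\pi$ and $\epsilon$ uniformly from $[-\lambda,\lambda]^d$, and list $\theta$ and $\theta+\epsilon$ in random order. A fair coin decides at which of the two the event is simulated.

Throughout, $c$ and $C$ denote positive absolute constants, and $\operatorname{clip}(v)=v_+-(v-1)_+$.

### 1.2 Related Results and New Contributions

The choice between a potential and a direct vector field also arises in generative modeling. Salimans and Ho [4] found that the two perform similarly, while Chao et al. [5] reported that the constraint can limit a model. Saremi [6] studied the restrictions that being an exact gradient places on a direct network. Horvat and Pfister [7] identified the non-gradient errors that leave sampling unaffected. Querol et al. [8] discuss the irreducible error of a potential when the target field is not a gradient. None of these works bounds the size of a potential network from below when the target is a true score.

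Depth separations, such as those of Telgarsky [9] and Safran [10], compare a deeper network with a shallower one. Here the small network is the shallow one, and the network that must be large may be much deeper. Moreover, an ISN is judged only by its local variation in $\theta$. It is therefore not enough to show that $\ln p$ is hard to approximate.

**Table 1.** Numbers of neurons for our two families of simulators, with ReLU activations.

| Parameters | Direct network: 3 hidden layers, exponentially small error | ISN: $L$ hidden layers, inverse polynomial error | Assumption |
|---|---|---|---|
| $d$ | $O(d)$ | $\Omega(2^{d/L})$ | none |
| $3$, with $n$ bits in each event | polynomial in $n$ | superpolynomial for each fixed $L$ | $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$ |

The contributions are the following.

1. In Section 2 we turn a sequential program into a **tube simulator**. Three-layer direct networks approximate its score and its neighboring ratios. Any accurate potential must compute the output of the whole program.
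2. In Section 3.1 we deduce an **unconditional exponential separation**, with a nearly matching upper bound at every depth $L\ge3$.
3. In Section 3.2 we give a **conditional separation with three parameters**, the number used in the experiments of [1].

Several ingredients are borrowed. Running a computation forward and then backward is Bennett's device [11]. Computations have been embedded as paths in continuous landscapes to prove hardness of local search [12]. The insensitivity of scores to the weights of separated components is known from [13]. The counting of polynomial pieces follows [9], and the upper bound uses standard bit extraction [14]. The new step is the reduction in Section 2.

Section 4 concludes. The proofs are in the appendices.

## 2 Methodology: Tube Simulators

### 2.1 Intuition and Motivation

For a fixed event, our likelihood is concentrated on a thin tube in parameter space. One coordinate serves as a clock, and the others are registers. As the clock advances, the tube traces the execution of a program whose input $u$ is part of the event.

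Halfway along the tube, a register holds the output bit $b(u)$, and the log-likelihood rises by that amount. The second half of the tube undoes the computation. Both ends therefore lie at places that do not depend on $u$.

A direct network is nearly always queried inside the tube. It can read the state of the computation from its own input $\theta$, so it only has to perform one step. In particular, it can see $b(u)$ at the one place where $b(u)$ affects the slope.

A potential must keep the height it has gained after the registers are erased. If its slopes are accurate, its values at the two ends differ by about $b(u)$. At those points $\theta$ gives no help, and the network must obtain $b(u)$ from $u$ alone.

### 2.2 From a Program to a Simulator

**Setup.** The input $u$ has a distribution $\mu$ with finite support in $\mathbb Z_{\ge0}^n$. There are $k$ registers $a_1,\dots,a_k\in\{0,\dots,4\}$, initially zero. A *program* has $T\ge\max(k,n)$ steps. Step $j$ specifies

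- a register $i_j$;
- an affine form $\ell_j(u,a)$ with integer coefficients that does not involve $a_{i_j}$;
- a step function $F_j:\mathbb Z\to\{0,\dots,4\}$ with at most ten jumps.

Let $v_j(u)=F_j(\ell_j(u,a))$, evaluated on the current register contents. A *write* step changes register $i_j$ from $0$ to $v_j(u)$. An *erase* step changes it from $v_j(u)$ to $0$. For every $u$ in the support, the register must hold the stated value before the step. After step $T$, register $k$ holds the output $b(u)\in\{0,1\}$.

**The tube.** Put $H=5T+1$, and call $H-|\tau|$ the *clock* at $\tau\in\mathbb R$. Step $j$ takes place while the clock lies in $[5j-4,5j]$, and its progress is

$$
g_j(\tau)=\operatorname{clip}\big((H-|\tau|-5j+4)/4\big).
$$

The center line of the tube is

$$
\gamma_u(\tau)=\sum_{j=1}^T\pm\,v_j(u)\,g_j(\tau)\,e_{i_j}\in[0,4]^k,
$$

with a plus sign for writes and a minus sign for erasures. It vanishes for $|\tau|\ge H-1$ and equals the final register contents for $|\tau|\le1$. One register moves at a time, so $\|\gamma_u'\|_1\le1$.

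**The simulator.** Let $d=k+1$, $A\ge1$ and $h(\tau)=\operatorname{clip}(\tau+\tfrac12)$. For $\xi=(\tau,y)\in\mathbb R\times\mathbb R^k$, define a probability density by

$$
f_u(\xi)\propto e^{\,b(u)h(\tau)+V_u(\xi)},\qquad V_u(\xi)=-(|\tau|-H)_+-A\,\|y-\gamma_u(\tau)\|_1 .
$$

Given $\theta$, draw $u\sim\mu$ and $\xi\sim f_u$, and report $x=(u,t)$ with $t=\theta-\xi$. Thus

$$
\boxed{\;p(x;\theta)=\mu(u)\,f_u(\theta-t).\;}\tag{2}
$$

This is a location family with an ancillary variable $u$. We take the prior uniform on $Q=[0,R]^d$ with $R=32T$.

Three properties follow from the definition:

- Every component of the score is at most $A$ in absolute value.
- The offset $z=y-\gamma_u(\tau)$ is independent of $(u,\tau)$. Its coordinates are independent, with density $\frac A2e^{-A|z_i|}$.
- The density $\rho_u$ of $\tau$ given $u$ satisfies

$$
\rho_u\le\frac{e}{2H+2}\ \text{ on }\mathbb R,\qquad \rho_u\ge\frac1{e(2H+2)}\ \text{ on }[-H,H].\tag{3}
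$$

### 2.3 What the Two Architectures Must Compute

The following statements hold for every program and every $\mu$. They are proved in Appendices A and B.

**Proposition 1.** *For the simulator (2) there are direct ReLU networks $\hat s$ and $\ln\hat r$, each with three hidden layers and at most $CT$ neurons, such that for all $\lambda\le1/16$,*

$$
\mathcal E_s,\ \mathcal E_r\le CA^2T^3e^{-A/8}.
$$

**Proposition 2.** *Let $\hat\varphi$ be measurable, and locally Lipschitz in $\theta$. Suppose that the estimators (1) satisfy $\mathcal E_s\le c/T^2$ or $\mathcal E_r\le c\lambda^2/T^2$. Then there are fixed points $t,\theta^+,\theta^-\in\mathbb R^d$ such that $\Phi(u)=\hat\varphi((u,t),\theta^+)-\hat\varphi((u,t),\theta^-)$ satisfies*

$$
\boxed{\;\Pr_{u\sim\mu}\big[\,|\Phi(u)-b(u)|<\tfrac14\,\big]\ge\tfrac34 .\;}\tag{4}
$$

*If also $\lambda\le1/(Ad)$, it suffices instead that the expected logistic loss of $\hat r$ under KLRE exceeds that of $r$ by at most $c\lambda^2/T^2$.*

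The thresholds on $\mathcal E_s$ and $\mathcal E_r$ do not involve $A$. Narrowing the tube thus makes the direct networks arbitrarily accurate without relaxing the demand on the potential.

## 3 Results

### 3.1 Many Parameters

Let $m=d-1$, and let $u$ be uniform on $\{0,\dots,2^m-1\}$. Our first program is binary search, with $T=k=m$. Step $j$ writes

$$
\mathbf 1\Big\{u-\sum_{i<j}2^{m-i}a_i\ge2^{m-j}\Big\}
$$

to register $j$. By induction this is the $j$-th binary digit of $u$, so $b(u)=u\bmod2$. We take $A=C_0d$ for a large absolute constant $C_0$.

**Theorem 1.** *For every $d\ge4$ and $0<\lambda\le1/16$, this simulator has the following properties.*

*(a) There are direct networks with three hidden layers, at most $Cd$ neurons and weights at most $2^{Cd}$ in magnitude, for which $\mathcal E_s,\mathcal E_r\le2^{-d}$. The activation may be ReLU or SELU.*

*(b) Suppose an ISN with $L$ hidden layers and $N$ neurons has $\mathcal E_s\le c/d^2$ or $\mathcal E_r\le c\lambda^2/d^2$. If its activations have type $(P,D)$, then, whatever its weights,*

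$$
\boxed{\;N\ge\frac{2^{(d-4)/L}}{P\,D^{(L+1)/2}}.\;}\tag{5}
$$

*If it uses SELU and its weights are at most $W\ge2$ in magnitude, then*

$$
N\,\big(CL\ln(NW)\big)^{(L+1)/2}\ge2^{(d-4)/L}.\tag{6}
$$

*(c) For every $L\ge3$, some ReLU ISN with $L$ hidden layers and at most $CL\,(2^{d/(L-2)}+d)$ neurons has $\mathcal E_s=\mathcal E_r=0$.*

The proof is in Appendix C. For fixed $L$ and $W\le e^{\mathrm{poly}(d)}$, inequality (6) gives $N\ge2^{d/L}/\mathrm{poly}(d)$. This covers the three-layer SELU architecture of [1], with weights at least as large as those used in (a).

### 3.2 Three Parameters

Erase steps let a program reuse its registers. Two registers then suffice for all of $\mathsf{NC}^1$, the Boolean functions with fan-in-two circuits of logarithmic depth. It is a standard conjecture that some of these functions lie outside $\mathsf{TC}^0$, the functions with threshold circuits of constant depth and polynomial size. Both classes are taken to be nonuniform.

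**Theorem 2.** *Assume $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$. There is a constant $C'$ such that, for all $L$ and $q$ and for infinitely many $n$, some simulator (2) with $d=3$ and events in $\{0,1\}^n\times\mathbb R^3$ has the following properties for all $0<\lambda\le1/16$.*

*(a) Direct ReLU networks with three hidden layers and at most $n^{C'}$ neurons achieve $\mathcal E_s,\mathcal E_r\le2^{-n}$.*

*(b) Every ReLU ISN with $L$ hidden layers, at most $n^q$ neurons and arbitrary weights has $\mathcal E_s>n^{-C'}$ and $\mathcal E_r>\lambda^2n^{-C'}$.*

The proof is in Appendix D. Here the distribution $\mu$ is not explicit, and it may depend on $L$ and $q$.

### 3.3 Discussion

**1. The obstacle is depth.** By Theorem 1(c), a ReLU network with $O(d/\log d)$ layers and polynomial size represents the potential exactly. By (5), that order of depth is necessary. The gap therefore does not come from a mismatch between the activation and the shape of $\ln p$, as it does in the Gaussian example.

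**2. Generalizability has a price.** An attraction of ISNs in [1] is that accuracy on neighboring pairs carries over to distant pairs. Proposition 2 is a rigorous instance of this effect, and it is what causes the lower bound. An ISN cannot solve the local task without also solving a global one.

**3. No choice of training helps.** The bounds hold for every admissible setting of the weights. More events, other losses and latent information from the simulator cannot circumvent them.

**4. Averaging over events matters.** Suppose a direct $\ln\hat r$ had error at most $\delta$ for *all* events and all pairs in $[-\lambda,R+\lambda]^d$ at sup-distance at most $\lambda$. With $J=\lceil R/\lambda\rceil+1$, the potential

$$
\hat\varphi(x,\theta)=\sum_{j=1}^J\ln\hat r\big(x;\,j\theta/J,\,(j-1)\theta/J\big)
$$

would have the same depth, $J$ times the size, and log-ratio error at most $2J\delta$. In our example these straight paths leave the tube and pass through regions that the data almost never visit.

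## 4 Conclusions and Outlook

The constraint (1) is correct for every simulator, yet imposing it at fixed depth can raise the number of neurons from linear to exponential. For ratios there is no gap in the other direction, since two copies of a potential network form a direct network. The advantage observed in [1] thus cannot become a general guarantee at comparable depth and size.

The examples have limits. The error forced on a small ISN is inverse polynomial, and it is a small fraction of the Fisher information. The direct networks use large weights, and we do not show that gradient descent finds them. We claim no separation for independently drawn parameter pairs. It would be interesting to settle the case of two parameters, and to learn whether physical simulators with long curved degeneracies show a milder form of the same effect.

## Appendix A. Construction of the Direct Networks

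We prove Proposition 1. Given $u$, call $\xi=(\tau,y)$ *good* if $\|y-\gamma_u(\tau)\|_\infty\le1/4$.

### A.1 Three Small Networks

*Reading a register.* Put

$$
\hat a_i(y)=\sum_{l=0}^3\operatorname{clip}\big(2(y_i-l-\tfrac14)\big).
$$

If $y_i$ is within $1/4$ of an integer in $\{0,\dots,4\}$, then $\hat a_i$ equals that integer.

*Multiplying by a step function.* Write a step function of the allowed kind as $F(l)=F_-+\sum_\nu\delta_\nu\mathbf 1\{l\ge l_\nu\}$, with integers $l_\nu$. For $q\in[0,1]$ and real $\ell$, put

$$
\Pi_F(q,\ell)=F_-\,q+\sum_\nu\delta_\nu\big[(\ell-l_\nu+q)_+-(\ell-l_\nu)_+\big].
$$

If $\ell$ is an integer, then $\Pi_F(q,\ell)=qF(\ell)$. For every real $\ell$, the map $q\mapsto\Pi_F(q,\ell)$ vanishes at $0$ and is $44$-Lipschitz.

*Multiplying by a bit.* For $a\ge0$, put $K(v,a)=(v+a)_+-(v-a)_+-a$. This truncates $v$ to $[-a,a]$. Hence $|K(v,a)|\le|v|$, and $K(v,a)=av$ when $a\in\{0,1\}$ and $|v|\le1$.

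### A.2 Recovering the Center Line

Let $\omega_j(\tau)$ equal $1$ when the clock is in $[5j-4,5j]$, vanish when it is outside $(5j-5,5j+1)$, and be linear in between. As exceptions, $\omega_1=1$ at all earlier clock values and $\omega_T=1$ at all later ones. Then $\sum_j\omega_j=1$.

When $\omega_j>0$, the steps before $j$ are complete and the steps after $j$ have not begun. Every register other than $i_j$ then rests at the integer it holds during step $j$. Register $i_j$ is at $v_j\bar g_j$, where $\bar g_j=g_j$ for a write and $\bar g_j=1-g_j$ for an erasure. Define

$$
q_j=\omega_j\bar g_j,\qquad \chi_i=\sum_{j:\,i_j\ne i}\omega_j .
$$

The factor $\bar g_j$ is constant on each interval where $\omega_j$ varies. So $q_j$ and $\chi_i$ are $1$-Lipschitz piecewise linear functions into $[0,1]$, with knots at integers in $[-H,H]$.

Let $\mathrm{id}$ be the identity on $\{0,\dots,4\}$, extended by constants. For $a\in\mathbb R^k$, set

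$$
\hat\gamma_i(\tau;u,a)=\sum_{j:\,i_j=i}\Pi_{F_j}\big(q_j(\tau),\ell_j(u,a)\big)+\Pi_{\mathrm{id}}\big(\chi_i(\tau),a_i\big).
$$

Suppose $\xi$ is good and $a=\hat a(y)$. If $q_j>0$, all registers entering $\ell_j$ are read correctly, so the corresponding term is $q_jv_j=\omega_j\gamma_{u,i}$. If $q_j=0$, the term and $\omega_j\gamma_{u,i}$ both vanish. If $\chi_i>0$, register $i$ is at rest and $a_i=\gamma_{u,i}$, so the last term is always $\chi_i\gamma_{u,i}$. Summing gives

$$
\hat\gamma(\tau;u,\hat a(y))=\gamma_u(\tau)\quad\text{at every good point.}\tag{7}
$$

For arbitrary fixed $a$, we have $\|\hat\gamma\|_1\le88T$, and $\tau\mapsto\hat\gamma$ is $88T$-Lipschitz in the same norm.

Let $\hat V(\xi;u,a)$ be $V_u(\xi)$ with $\hat\gamma$ in place of $\gamma_u$.

### A.3 The Ratio Network

With $\xi^{(l)}=(\tau^{(l)},y^{(l)})=\theta_l-t$ and $a^{(l)}=\hat a(y^{(l)})$ for $l=0,1$, define

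$$
\ln\hat r=\hat V(\xi^{(0)};u,a^{(0)})-\hat V(\xi^{(1)};u,a^{(1)})+K\big(h(\tau^{(0)})-h(\tau^{(1)}),\,a^{(0)}_k\big).
$$

Suppose both points are good. By (7), the first two terms are exact. If $h(\tau^{(0)})\ne h(\tau^{(1)})$, then $|\tau^{(0)}|\le\frac12+\lambda\le1$, so $a_k^{(0)}=b(u)$. Hence $\hat r=r$.

Let $z$ be the offset at the simulated point. If $\|z\|_\infty\le1/8$, both points are good, because the offset at the other point is at most $1/8+2\lambda\le1/4$. This condition fails with probability at most $ke^{-A/8}$. In all cases $|\ln r|$ and $|\ln\hat r|$ are at most $CAT$. Therefore $\mathcal E_r\le CA^2T^3e^{-A/8}$.

### A.4 The Score Network

Index the coordinates of $\xi=\theta-t$ by $0,\dots,k$. Put $\eta=e^{-A}$ and $a=\hat a(y)$. We take finite differences with the readings held fixed:

$$
\hat s_i=\frac1\eta\Big[\hat V(\xi+\eta e_i;u,a)-\hat V(\xi;u,a)+\mathbf 1\{i=0\}\,K\big(h(\tau+\eta)-h(\tau),a_k\big)\Big].
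$$

Suppose that

- $\xi$ is good;
- $|z_i|>\eta$ for every $i$;
- $[\tau,\tau+\eta]$ contains neither $\pm\frac12$ nor an integer in $[-H,H]$.

The same $\omega_j$ are then positive at $\tau$ and at $\tau+\eta$. The argument for (7) thus also gives $\hat\gamma(\tau+\eta;u,a)=\gamma_u(\tau+\eta)$. If $h$ changes on the interval, then $|\tau|<\frac12$ and $a_k=b(u)$. So $\hat s_i$ is an exact difference quotient of $\ln f_u$. This function is affine on each segment $[\xi,\xi+\eta e_i]$, and hence $\hat s=s$.

By (3), the conditions fail with probability at most $ke^{-A/4}+kA\eta+4\eta\le CTe^{-A/4}$. We always have $|\hat s_0|\le CAT$, and $|\hat s_i|\le A$ for $i\ge1$. Therefore $\mathcal E_s\le CA^2T^3e^{-A/4}$.

### A.5 Counting Neurons

The first layer contains the hinges $(\tau-l)_+$ at all knots, the hinge $(-\tau-H)_+$, the neurons of $\hat a$, and copies of $u$ and $y$. All of $q_j,\chi_i,h,\hat a_i,\ell_j$ and $(|\tau|-H)_+$ are affine in this layer.

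The second layer evaluates the functions $\Pi$ and $K$. The third evaluates the absolute values $|y_i-\hat\gamma_i|$. Other quantities are carried forward as $v=v_+-(-v)_+$. One copy of $\hat V$ thus costs $O(T)$ neurons.

Both $\ln\hat r$ and $\hat s_0$ use two copies. For $i\ge1$, only one absolute value changes in $\hat s_i$, which costs two further neurons. The total is $O(T)$. ∎

## Appendix B. Reading the Output from a Potential

We prove Proposition 2. Write $\Delta=\hat\varphi-\ln p$.

### B.1 Averaging Along the Tube

Let $Q'=[H,R-H]\times[0,R-4]^k$. Its volume is at least a fraction $1-(2H+4k)/R\ge\frac12$ of the volume of $Q$.

Let $\mathrm E'$ denote expectation over independent $u\sim\mu$, $w$ uniform on $Q'$, and $z$ with the offset distribution. Put

$$
x=\big(u,\;w-(0,z)\big),\qquad\Gamma(\tau)=w+(\tau,\gamma_u(\tau)).
$$

For every measurable $G\ge0$,

$$
\mathrm E'\int_{-H}^HG(x,\Gamma(\tau))\,d\tau\le80\,T\;\mathrm E\,G(x,\theta),\tag{8}
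$$

where on the right $\theta\sim\pi$ and $x\sim p(\cdot\,;\theta)$.

To see this, set $w=\theta-(\tau,\gamma_u(\tau))$ in the experiment on the right. Then $\theta=\Gamma(\tau)$ and $t=w-(0,z)$. Given $(u,\tau,z)$, the point $w$ is uniform on a translate of $Q$, which contains $Q'$ when $|\tau|\le H$. Restricting to $w\in Q'$ and $|\tau|\le H$, and using (3), gives (8) with the constant $4e(H+1)\le80T$.

The offset is constant along $\Gamma$. Therefore $\ln p(x;\Gamma(\tau))-b(u)h(\tau)$ is constant on $[-H,H]$. Take $\tau^-\in[-H,1-H]$ and $\tau^+\in[H-1,H]$. The points $\theta^\pm=\Gamma(\tau^\pm)=w+(\tau^\pm,0)$ do not depend on $u$, and

$$
\Delta(x,\theta^+)-\Delta(x,\theta^-)=\Phi(u)-b(u).\tag{9}
$$

It suffices to show that (9) has mean absolute value at most $1/16$, for some choice of $\tau^\pm$ independent of $u$. We can then fix $w,z,\tau^\pm$ so that the same bound holds over $u$ alone. Markov's inequality gives (4).

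### B.2 Accurate Scores

By Rademacher's theorem, $\hat\varphi(x,\cdot)$ and $\ln p(x;\cdot)$ are differentiable almost everywhere. Apply (8) to the indicator of the exceptional set. This shows that, almost surely, both are differentiable at $\Gamma(\tau)$ for almost every $\tau$.

We may therefore integrate the derivative of the Lipschitz function $\Delta(x,\Gamma(\tau))$. Since $\|\Gamma'\|_2\le\sqrt2$, the choice $\tau^\pm=\pm H$ and (8) give

$$
\mathrm E'|\Phi-b|\le\sqrt2\cdot80\,T\,\mathrm E\|\hat s-s\|_2\le120\,T\sqrt{\mathcal E_s}.
$$

This is at most $1/16$ if $c$ is small enough.

### B.3 Accurate Ratios

Let $G(x,\theta)=\mathrm E_\epsilon|\Delta(x,\theta+\epsilon)-\Delta(x,\theta)|$. Under KLRE the event is simulated at the point drawn from $\pi$ with probability $\frac12$. Hence $\mathrm E\,G\le2\,\mathrm E|\ln\hat r-\ln r|$.

If $\|\theta-\theta'\|_1\le\lambda$, the cubes of half-width $\lambda$ around $\theta$ and $\theta'$ share at least half their volume. Averaging the triangle inequality over their intersection gives

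$$
|\Delta(x,\theta)-\Delta(x,\theta')|\le2G(x,\theta)+2G(x,\theta').\tag{10}
$$

Let $\kappa=1/\lceil2/\lambda\rceil$, which lies in $[\lambda/3,\lambda/2]$, and let $J=(2H-1)/\kappa$. Draw $\tau^-$ uniformly from $[-H,\kappa-H]$, and put $\tau_j=\tau^-+j\kappa$ and $\tau^+=\tau_J$.

Consecutive points $\Gamma(\tau_j)$ are at $\ell^1$ distance at most $2\kappa\le\lambda$. By (9) and (10),

$$
|\Phi-b|\le4\sum_{j=0}^JG(x,\Gamma(\tau_j)).
$$

The $\tau_j$ are uniform on non-overlapping subintervals of $[-H,H]$ of length $\kappa$. Averaging also over $\tau^-$ and using (8),

$$
\mathrm E'|\Phi-b|\le\frac4\kappa\cdot80\,T\,\mathrm E\,G\le\frac{2000\,T}{\lambda}\,\mathrm E|\ln\hat r-\ln r|.\tag{11}
$$

The last expectation is at most $\sqrt{\mathcal E_r}$. This proves the second case for small $c$.

### B.4 Small Logistic Loss

If $\lambda\le1/(Ad)$, then $|\ln r|\le1$ on all sampled pairs. The excess logistic loss is the expected Bregman divergence of $v\mapsto\ln(1+e^v)$ at $\ln\hat r$, with base point $\ln r$.

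The second derivative of this convex function exceeds $1/10$ on $[-2,2]$. The divergence is therefore at least $\psi(|\ln\hat r-\ln r|)/10$, where $\psi(v)=v^2/2$ for $v\le1$ and $\psi(v)=v-\frac12$ otherwise.

By Jensen's inequality, an excess loss $\varepsilon<1/20$ implies $\mathrm E|\ln\hat r-\ln r|\le\sqrt{20\varepsilon}$. Now apply (11). ∎

## Appendix C. Proof of Theorem 1

### Proof of part (a)

For large $C_0$, Proposition 1 gives ReLU networks with errors at most $2^{-d-2}$. Their weights are $2^{O(d)}$, because the coefficients of the $\ell_j$ are at most $2^m$ and $1/\eta=e^{C_0d}$.

The function $\mathrm{SELU}(Bv)/(\alpha_1B)$ differs from $v_+$ by at most $2/B$ on all of $\mathbb R$. Substituting it in the three layers changes the output by at most $2^{O(d)}/B$, uniformly in the input. A suitable $B=2^{O(d)}$ keeps both errors below $2^{-d}$.

### Proof of (5)

Proposition 2 supplies $\Phi$. Regard $u$ as a real variable, with the other inputs of the potential fixed.

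Suppose that the line splits into $S_l$ intervals, on each of which all neurons up to layer $l$ are polynomials of degree at most $D^l$. Here $S_0=1$. On such an interval, a pre-activation in layer $l+1$ either is constant or meets each breakpoint of its activation at most $D^l$ times. Hence

$$
S_{l+1}\le S_l\big(1+N(P-1)D^l\big)\le S_l\,NPD^l .
$$

So $\Phi$ is continuous and has at most $2(NP)^LD^{L(L-1)/2}$ polynomial pieces, each of degree at most $D^L$.

By (4), at most $2^{m-2}$ integers $u$ in the support have $|\Phi(u)-b(u)|\ge\frac12$. At least $2^{m-2}$ of the $2^{m-1}$ pairs $\{2j,2j+1\}$ therefore satisfy $\Phi(2j)<\frac12<\Phi(2j+1)$.

In each such interval, the first zero of $\Phi-\frac12$ is a root of the nonconstant piece immediately to its left. A nonconstant piece has at most $D^L$ roots, so

$$
2^{m-2}\le2(NP)^LD^{L(L+1)/2}.
$$

With $m=d-1$, this is (5).

### Proof of (6)

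Let $\delta=(3NW)^{-L}/8$ and $B=\ln(4/\delta)$. In the SELU, replace $e^v$ on $[-B,0]$ by its Taylor polynomial of degree $D=\lceil e^2B\rceil$, and continue by a constant below $-B$. The Taylor error is at most $(eB/(D+1))^{D+1}\le e^{-B}$. The new activation has type $(3,D)$, with $D\le CL\ln(NW)$, and it is within $\delta$ of the SELU everywhere.

The SELU is $2$-Lipschitz. If $\varepsilon_l$ bounds the change in all neurons up to layer $l$, we may take $\varepsilon_1=\delta$ and $\varepsilon_{l+1}=\delta+2NW\varepsilon_l$. The output therefore changes by at most $\delta(3NW)^L=1/8$, and $\Phi$ changes by at most $1/4$.

By (4), the modified $\Phi$ is at distance less than $\frac12$ from $b$ on at least three quarters of the support. The proof of (5) used nothing more, and it now gives (6).

### Proof of part (c)

Let $M=\lceil m/(L-2)\rceil$. Each of the first $L-2$ layers extracts up to $M$ further binary digits of $u$.

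Suppose the integer remainder $v\in[0,2^j)$ is affine in the preceding layer, and put $M'=\min(M,j)$. One layer computes the indicators

$$
\mathbf 1\{v\ge l\,2^{j-M'}\}=(v-l\,2^{j-M'}+1)_+-(v-l\,2^{j-M'})_+,\qquad1\le l<2^{M'} .
$$

The next $M'$ digits and the new remainder are affine in these indicators and $v$. A further $O(d)$ neurons per layer carry $v$, the known digits, $\xi$ and the hinges of $\tau$.

Let $\beta_1,\dots,\beta_m$ be the digits. Layer $L-1$ computes

$$
\gamma_{u,j}(\tau)=(\beta_j+g_j(\tau)-1)_+,\qquad b(u)h(\tau)=(\beta_m+h(\tau)-1)_+ .
$$

Layer $L$ computes the absolute values in $V_u$. The output $b(u)h(\tau)+V_u(\xi)$ differs from $\ln p$ by a function of $u$ alone, so both errors vanish. The size is $O(L(2^M+d))$. ∎

## Appendix D. Proof of Theorem 2

We use two published theorems.

*Barrington [15].* For every family $(b_n)$ in $\mathsf{NC}^1$ there is a sequence of polynomially many permutations of $\{0,\dots,4\}$, each selected by one input bit, whose product is the identity if $b_n(u)=0$ and a fixed $5$-cycle if $b_n(u)=1$.

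*Maass [16].* Boolean functions computed by networks of constant depth and polynomial size, with arbitrary real weights and fixed piecewise linear activations (threshold gates included), lie in $\mathsf{TC}^0$.

Fix $(b_n)\in\mathsf{NC}^1\setminus\mathsf{TC}^0$. We follow the image of $0$ under Barrington's permutations, using two registers.

Suppose one register holds the current image $a$, the other is blank, and the next permutation $\sigma$ is selected by the bit $u_l$. Write $a'=\sigma(a)$ to the blank register. This value is a function of $5u_l+a\in\{0,\dots,9\}$, so it is an allowed step. Then erase the first register, whose content $\sigma^{-1}(a')$ is a function of $5u_l+a'$. The two registers have now exchanged roles.

At the end, write $\mathbf 1\{a\ne0\}=b_n(u)$ to the blank register, which we label as the output. After padding with identity permutations, this is a program with $k=2$ and $n\le T\le\mathrm{poly}(n)$.

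Take $A$ to be a large multiple of $n$, and choose $C'$ so that $CT\le n^{C'}$ and $n^{-C'}\le c/T^2$ for large $n$. Proposition 1 then gives (a) for every $\mu$.

Suppose that, for some $L$ and $q$, statement (b) fails for all large $n$ and every $\mu$. Let $\mathcal H_n$ be the finite set of Boolean functions $\mathbf 1\{\Phi\ge\frac12\}$, where $\Phi$ is a ReLU network with $L$ hidden layers and at most $2n^q$ neurons. By Proposition 2, for every $\mu$ some member of $\mathcal H_n$ agrees with $b_n$ with probability at least $3/4$.

We finish with the standard minimax argument [17]. By the minimax theorem, some distribution on $\mathcal H_n$ is correct with probability at least $3/4$ on each input. By Hoeffding's inequality and a union bound over the $2^n$ inputs, the majority of some $O(n)$ members of $\mathcal H_n$ equals $b_n$ everywhere.

This majority is a network of ReLU and threshold gates with constant depth and polynomial size. By Maass's theorem $(b_n)\in\mathsf{TC}^0$, a contradiction. ∎
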